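# Adaptive Posterior Decoding on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive inference returns any requested marginal of a changing tree-structured model in logarithmic time, but it does not say which marginals are worth requesting. We study how to maintain the *posterior decoding*, the most probable state of each individual variable. For forests of $n$ binary variables with unary and pairwise factors, we handle a factor change, edge insertion or edge deletion in $O((m+1)\log^2 n)$ time, where $m$ is the number of decisions that must change. The algorithm is deterministic and exact in unit-cost real arithmetic, and it needs no assumption on the strength of the interactions. Under the online matrix–vector conjecture, neither restriction on the model can be dropped: three-state Markov chains, and binary trees with ternary factors, do not admit time $O(n^{1/2-\delta})$ per update and changed decision. For binary variables and factors of bounded arity, we match this bound up to logarithmic factors.

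## 1 Introduction

There are two standard ways to turn a posterior distribution into a labeling. The MAP configuration maximizes the probability that all labels are right. The posterior decoding [4] takes the mode of each marginal, and so maximizes the expected number of right labels. When the model changes over time, we would like to revise either labeling at a cost governed by how much of it changes.

Acar, Ihler, Mettu and Sümer [1] showed that a *cluster tree* supports marginal queries, factor changes, and edge insertions and deletions in expected logarithmic time. They later extended it to update a MAP configuration in time roughly proportional to the number of changed entries [14]. We ask whether the same is possible for the posterior decoding.

The obstacle is already visible on a chain. The MAP labels inside an unmodified segment are determined by the labels at its two ends, so a search can skip any segment whose end labels are unchanged. Marginals depend instead on the real-valued messages that enter the segment. One observation typically moves all $n$ of them, and those that cross $1/2$ may be few, scattered, and far from the observation. Even to certify that no decision has changed, we must verify $n$ inequalities between numbers that have all moved.

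In this paper we show that, for binary variables and pairwise factors, these inequalities have the structure of a planar convex hull. Each one defines a curve in the plane of the two messages entering a path. The curves of an earlier and a later part of the path change order at most once (Sec. 3). We use this to detect, in $O(\log^2 n)$ time per update, whether any marginal has left a prescribed interval. This gives the posterior decoding. It also gives a table of all marginals to any accuracy $\varepsilon$, at a cost per rewritten entry that is independent of $\varepsilon$ (Sec. 4).

The result is special to this class of models (Sec. 5). The table shows the cost per update and changed decision. The lower bounds assume the online matrix–vector (OMv) conjecture.

| Model | Upper bound | Lower bound |
|---|---|---|
| Binary, pairwise factors | $O(\log^2 n)$ | |
| Binary, bounded arity $\ge3$ | $O(\sqrt n\log^2 n)$ | $n^{1/2-o(1)}$ |
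| Three states, even a chain | | $n^{1/2-o(1)}$ |

Posterior decoding is therefore conditionally harder to maintain than MAP, which has polylogarithmic cost in all three rows when degrees are bounded [14].

**Related Work.** Logarithmic-time inference under changing evidence originates with Delcher *et al.* [5]. That work, [1], [14] and adaptive belief propagation [12] compute the marginals of variables named by the user. Nath and Domingos [10] propagate only the message changes that exceed a tolerance, and Feng *et al.* [6] maintain sampling estimates under a mixing condition. Both methods are approximate. We know of no earlier bound for exact posterior decoding that improves on linear-time recomputation.

Our search adapts the dynamic convex hull of Overmars and van Leeuwen [11], which Agarwal *et al.* [2] extended to pseudo-lines. Those structures insert or delete one curve at a time, whereas a change to one factor moves all of our curves. The monotonicity we use is the classical likelihood-ratio monotonicity of totally positive kernels [8]. What is new is the resulting envelope structure on marginals, and its maintenance under changes to the tree. The lower bounds follow the reduction framework of Henzinger *et al.* [7].

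## 2 Background

**Models.** A factor forest has nonnegative factors, with at most one unary factor per variable. Zeros are allowed, so hard evidence is included, but each tree must have positive total weight. A *decoding* assigns to each variable a mode of its marginal. After an update, we change exactly the entries that are no longer modes. For a binary variable, write $p_v=P(x_v=1)$. We count comparisons, arithmetic operations and square roots of real numbers at unit cost.

Until Sec. 5, variables are binary and factors are unary or pairwise. We view the model as a forest on the variables, with a $2\times2$ matrix on each edge. To each variable we attach a *pendant edge*, leading to a dummy leaf, that carries its unary factor.

**Cluster Trees.** We use the deterministic cluster trees known as top trees. A *cluster* is a connected set of edges with at most two boundary vertices, these being its vertices that meet an edge outside it. Alstrup *et al.* [3, Theorem 1] maintain, in linear space, a binary hierarchy of clusters of height $O(\log n)$ for each tree. Its leaves are the edges, its root is the whole tree, and siblings share exactly one vertex. An edge insertion or deletion replaces $O(\log n)$ clusters, found in $O(\log n)$ time. All other clusters keep their boundaries and descendants.

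The *cluster function* $K_C$ is the product of the factors in $C$, summed over the non-boundary variables. A *path cluster* has two boundary vertices, and $K_C$ is a $2\times2$ matrix, which is transposed when we reverse direction. A *point cluster* has one. We regard it as a path from that vertex to itself, with a diagonal matrix. Siblings $L,R$ sharing a vertex $c$ are joined in one of three ways.

* In a *series* join, written $C=LR$, we have $K_C=K_LK_R$. Every path cluster other than an edge arises this way. So does a point cluster made of two point clusters.
* In a *closing* join, $L$ is a path cluster ending at $c$, $R$ is a point cluster, and $c$ is summed out. The result is a point cluster with diagonal $K_Lw$, where $w$ is the diagonal of $K_R$.
* At the root, two point clusters are joined and $c$ is summed out.

As in [1], the cluster functions give any marginal in $O(\log n)$ time, by passing messages down from the root.

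## 3 Labeling the Cluster Tree

Give each variable a closed interval $I_v\subseteq[0,1]$. In this section we add constant-size labels to the clusters, so that the root identifies a variable with $p_v\notin I_v$ whenever there is one.

**Alarms and Selections.** On the pendant edge of $v$ we place two *alarms*, the functions $x_v-\max I_v$ and $\min I_v-x_v$. An alarm *fires* when its expectation is positive. The *form* $M_\alpha$ of an alarm $\alpha$ in a cluster $C$ is defined like $K_C$, with $\alpha$ as an extra factor. For incoming messages $\ell,r\in\mathbb R^2_{\ge0}$, we say that $\alpha$ fires in $C$ at $(\ell,r)$ if $\ell^{\top}M_\alpha r>0$.

Alarms are always stored and returned together with their forms. In a series join, a form $M$ from $L$ becomes $MK_R$, and a form from $R$ becomes $K_LM$.

A *selection* for $(C,\ell)$ is a set of alarms of $C$ with the following property: for every $r$, if some alarm of $C$ fires at $(\ell,r)$, then a selected alarm does. Directly from the definition,

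$$\text{selections for }(L,\ell)\text{ and }(R,K_L^{\top}\ell)\text{ together form a selection for }(LR,\ell).\tag{1}$$

Every selection can be *reduced* to two alarms. Indeed, for $r=(1-z,z)$, an alarm fires on a subinterval of $[0,1]$ that is empty or contains an endpoint. It suffices to keep the largest such interval at each endpoint.

Each point cluster stores a *list*, which is a reduced selection for $\ell=(1,1)$. Its forms are diagonal, so the list is a selection for every $\ell$. An edge between two variables has an empty list. We call point clusters and edges *atoms*. The main task is to compute selections for the other clusters.

**Envelopes.** Let $C$ be a path cluster with $K_C$ nonsingular. Expanding series joins writes $C$ as a chain of atoms with nonsingular matrices $K_1,\dots,K_h$. Let $y_0,\dots,y_h$ be the variables between them, so that the two variables around a point atom coincide. By the definition of lists, only the listed alarms of these atoms need be considered.

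A *view* of $C$ is a choice of direction, together with a choice of which state of $y_0$ is named 1. Given a view, name the states of the other $y_i$ so that every $K_i$ has positive determinant. There are four views, and each induces a view of every subcluster in the chain.

Fix a view and let $\ell=(1,t)$ with $0<t<\infty$. For $i\le k$, let $f=\ell^{\top}K_1\cdots K_i$ and $B=K_{i+1}\cdots K_k$. A nonsingular nonnegative matrix has no zero column, so $f$ is positive and

$$P(y_i=1\mid y_k=s)=\frac{f_1B_{1s}}{f_0B_{0s}+f_1B_{1s}}.\tag{2}$$

This does not depend on $r$. Define the affine map

$$\varphi^t_{ik}(z)=(1-z)\,P(y_i=1\mid y_k=0)+z\,P(y_i=1\mid y_k=1).$$

Since $\det B>0$, it is an increasing bijection of $\mathbb R$. Let $\varphi^t_{ki}$ be its inverse, and let both fix $\pm\infty$. Put $q_i=P(y_i=1)$. For any $r\ne0$, the Markov property gives $q_i=\varphi^t_{ik}(q_k)$ and $\varphi^t_{ik}=\varphi^t_{ij}\circ\varphi^t_{jk}$, for all $i,j,k$.

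The ratio $f_1/f_0$ is a Möbius function of $t$, and it is increasing because the determinants are positive. Hence (2) shows that

$$\text{for }i\le k\text{ and }z\in[0,1],\quad \varphi^t_{ik}(z)\text{ lies in }[0,1]\text{ and is nondecreasing in }t.\tag{3}$$

Consider a listed alarm $\alpha$ of atom $i$, and let $g_s$ be its expectation given $y_i=s$. This is a diagonal entry of its form in the atom, divided by that of $K_i$. The alarm fires exactly when $(1-q_i)g_0+q_ig_1>0$. Define its *threshold* by

$$\theta_\alpha=\begin{cases}-\infty&\text{if } g_0>0,\ g_1>0,\\ g_0/(g_0-g_1)\in[0,1)&\text{if } g_0\le0<g_1,\\ +\infty&\text{if } g_1\le0.\end{cases}$$

If $q_i>\theta_\alpha$, then $\alpha$ fires. Conversely, if $\alpha$ fires, then $q_i>\theta_\alpha$ holds in this view or in the view with the opposite naming.

For a subcluster $D$ of the chain and a position $k$, the *envelope* is

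$$E^k_D(t)=\min_\alpha\ \varphi^t_{k,i(\alpha)}(\theta_\alpha),$$

where $\alpha$ ranges over the listed alarms in $D$ and $i(\alpha)$ is the position of $\alpha$. An envelope is identically $+\infty$, identically $-\infty$, or finite and continuous. We call a minimizing alarm a *leader* of $D$ at $t$. Leaders have three useful properties.

1. They do not depend on $k$, since changing $k$ applies an increasing bijection.
2. They depend on $t$ only through the message entering $D$. That is, they are the leaders of $D$, taken on its own, at $\mu_D(t)$. Here $\mu_D$ is the increasing Möbius map given by the product of the atoms before $D$.
3. The inequality $q_{i(\alpha)}>\theta_\alpha$ is equivalent to $q_k>\varphi^t_{k,i(\alpha)}(\theta_\alpha)$. So if any alarm exceeds its threshold, a leader does.

By the third property, one leader of $C$ for each of the two namings gives a selection for $(C,\ell)$ whenever $\ell$ is positive.

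**Lemma 1 (Single Crossing).** *Let $C=LR$ be nonsingular, let $c$ be the position between $L$ and $R$, and suppose that $F=E^c_L$ and $G=E^c_R$ are finite. Let $s,s'\in(0,\infty)$.*

* *If $F(s)\le G(s')$, then $F(t)\le G(t)$ for all $t\ge\max(s,s')$.*
* *If $F(s)>G(s')$, then $F(t)>G(t)$ for all $t\le\min(s,s')$.*

*Proof.* The alarms of $R$ have positions at least $c$. By (3), $G$ is nondecreasing with values in $[0,1]$. Put $z=G(s')$.

The inequality $F(t)\le z$ says that $\varphi^t_{i(\alpha),c}(z)\ge\theta_\alpha$ for some alarm $\alpha$ of $L$. By (3), once this holds it continues to hold as $t$ increases. In the first case we therefore have $F(t)\le z\le G(t)$ for $t\ge\max(s,s')$. In the second we have $F(t)>z\ge G(t)$ for $t\le\min(s,s')$. ∎

Taking $s=s'$ shows that there is a *switch point* $\sigma_C\in[0,\infty]$ with this property: a leader of $R$ is a leader of $C$ for $t<\sigma_C$, and a leader of $L$ is one for $t\ge\sigma_C$. (At $t=\sigma_C$ we use continuity.) If $F$ or $G$ is infinite, one child always supplies a leader, and we take $\sigma_C=0$ or $\infty$.

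For each view, $C$ stores whether its envelope is finite, $+\infty$ or $-\infty$. It also stores $\sigma_C$ and, if $0<\sigma_C<\infty$, a leader at $\sigma_C$. A leader at any $t$ is then found in $O(\log n)$ time. We descend according to the switch points, apply $K_L$ to the message whenever we enter a right child, and finally take the alarm of least threshold in the atom reached.

**Lemma 2 (Switch Points).** *If the proper descendants of $C$ are labeled, then $\sigma_C$ can be computed in $O(\log n)$ time.*

*Proof.* We may assume that $F$ and $G$ are finite.

We first evaluate a single alarm $\alpha$ of finite threshold from its form in $C$. Write $\ell^{\top}M_\alpha=(a_0,a_1)$ and $\ell^{\top}K_C=(b_0,b_1)$. As a function of $q_h$, the expectation of $\alpha$ is

$$(1-q_h)\,a_0/b_0+q_h\,a_1/b_1 .$$

This affine function has positive slope, and its root is $\varphi^t_{h,i(\alpha)}(\theta_\alpha)$. Applying $\varphi^t_{ch}$, which (2) gives in terms of $K_L$ and $K_R$, yields $\varphi^t_{c,i(\alpha)}(\theta_\alpha)$ in constant time. Also, two such alarms have equal values at $t$ exactly when their vectors $(a_0,a_1)$ are parallel. This is a polynomial equation of degree at most two in $t$.

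We now search both children at once. We maintain:

* a nonempty open interval $J$ whose closure in $[0,\infty]$ contains $\sigma_C$;
* subclusters $L'$ of $L$ and $R'$ of $R$, with $E^c_{L'}=F$ and $E^c_{R'}=G$ on $J$;
* the products of the atoms of $C$ before and after each of $L'$ and $R'$.

Initially $J=(0,\infty)$, $L'=L$ and $R'=R$. The products give the maps $\mu_{L'},\mu_{R'}$ and convert stored forms to forms in $C$. They are updated in constant time when we move to a child.

If $L'$ is not an atom and $\sigma_{L'}\notin\mu_{L'}(J)$, then one child of $L'$ supplies a leader throughout $J$, and we move to that child. We treat $R'$ likewise.

Suppose that neither move applies and that $L',R'$ are not both atoms. Let $s=\mu_{L'}^{-1}(\sigma_{L'})$ and $s'=\mu_{R'}^{-1}(\sigma_{R'})$. If one of the two clusters is an atom, give its point the value of the other. Both points lie in $J$. The stored leaders, or the atom's list, give $F(s)$ and $G(s')$ in constant time. By Lemma 1, we can either lower the right end of $J$ to $\max(s,s')$ or raise its left end to $\min(s,s')$. This removes from $J$ the switch point of a non-atom, so the next step moves to a child.

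After $O(\log n)$ steps, both clusters are atoms. On $J$, each of $F$ and $G$ is then the value of one known alarm. The roots of their quadratic equation cut $J$ into at most three parts; if the equation holds identically, we leave $J$ whole. On each part the truth of $F\le G$ is constant, so one test decides it. The switch point is the left end of the first part on which $F\le G$, or the right end of $J$ if there is no such part. ∎

**Zeros and Singular Clusters.** Hard evidence and independent edges need two further labels. A non-atomic path cluster $C=LR$ stores them for each direction.

First, it stores reduced selections for $\ell=(1,0)$ and $\ell=(0,1)$.

Second, suppose that $K_C$ is singular. Then one of $K_L,K_R$ can be written as $uw^{\top}$ with $u,w\ge0$.

* If $K_L=uw^{\top}$, then the message entering $R$ from the left is always a multiple of $w$. We store a reduced selection for $(R,w)$.
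* Otherwise $K_R=uw^{\top}$, and the message entering $L$ from the right is always a multiple of $u$. We store a reduced selection for $L$, reversed, with message $u$.

In either case, the two stored alarms account for that child at every $(\ell,r)$: if any alarm of the child fires, one of them does.

**Theorem 1 (Labeling).** *Labels have constant size. A reduced selection for any labeled path or point cluster and any $\ell$ can be computed in $O(\log n)$ time. A cluster whose proper descendants are labeled can be labeled in $O(\log n)$ time. The label of the root names a firing alarm if one exists.*

*Proof.* For $\ell=0$ the selection is empty. For an atom, or for $\ell$ with a zero coordinate, we return the stored selection. For a nonsingular cluster and positive $\ell$, we perform two leader searches. For a singular cluster, we take the two alarms stored for one child, recurse into the other child as in (1), and reduce the union. There is one recursive call per level, so the time is $O(\log n)$.

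Leaves are labeled directly. A series join needs a constant number of selections in its children. If it is a nonsingular path cluster, it also needs four applications of Lemma 2, each followed by at most one leader search.

For a closing join, let $w$ be the diagonal of $K_R$. Take a selection for $L$, reversed, with message $w$, together with the list of $R$. Convert the forms to $C$ and reduce. This is a valid list. Indeed, $w$ is the only message that $L$ can receive at $c$, and the list of $R$ is valid for all messages.

At the root, we evaluate the alarms in the two children's lists and keep one that fires, if any does. ∎

## 4 Queries and Dynamic Changes

**Dynamic Updates.** When a factor or an interval changes, we relabel the ancestors of its edge from the bottom up. After an edge insertion or deletion, we label the new clusters from the bottom up. A label depends only on the cluster and its descendants, so all other labels remain valid. In particular, a switch point is expressed in terms of its own cluster's incoming message, and it survives any change outside that cluster.

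We also keep a linked list of the roots that name a firing alarm. Initially, we build the hierarchy by edge insertions and then label its $O(n)$ clusters. Theorem 1 now gives the following.

**Theorem 2 (Threshold Detection).** *For a forest of $n$ binary variables with unary and pairwise factors, there is a deterministic structure using $O(n)$ space and $O(n\log n)$ preprocessing time with these properties. It supports changes to a factor or an interval $I_v$, and edge insertions and deletions, in $O(\log^2 n)$ worst-case time. In constant time, it returns a variable with $p_v\notin I_v$ or reports that there is none.*

**Queries.** We can now maintain answers explicitly, so that a query is a table lookup.

**Theorem 3 (Decoding and Marginal Tables).** *In the setting of Theorem 2:*

1. *The decoding can be maintained in $O((m+1)\log^2 n)$ worst-case time per update, where $m$ is the number of entries that the update forces to change.*
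2. *For any $\varepsilon>0$, a table of all marginals can be kept within error $\varepsilon$ through $T$ updates in total time $O((T+\mathrm{OPT})\log^2 n)$ after preprocessing. Here $\mathrm{OPT}$ is the least number of entry rewrites that keeps a table within error $\varepsilon/2$, even with the updates known in advance.*

*Proof.* For the first part, let $I_v$ be $[0,\frac12]$ or $[\frac12,1]$ according to the current decision. While some variable is outside its interval, flip its decision and its interval. Changing an interval does not affect any marginal, so each variable is flipped at most once per update.

For the second part, let $I_v$ consist of the probabilities within $\varepsilon$ of the table entry. When $p_v$ leaves it, compute $p_v$, rewrite the entry and recenter the interval. Between two consecutive writes of this entry, counting its initialization, $p_v$ has moved by more than $\varepsilon$. Any table with error at most $\varepsilon/2$ must rewrite the entry during that period. Hence we perform at most $\mathrm{OPT}$ rewrites. ∎

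## 5 Lower Bounds and Larger Factors

The OMv conjecture states that an $N\times N$ Boolean matrix cannot be multiplied by $N$ vectors, given online, in total time $O(N^{3-\delta})$ for any $\delta>0$. We use the following consequence [7, Sec. 2.2]. Even after polynomial preprocessing of the matrix $H$, no algorithm can compute the Boolean products $u^{\top}Hv$ for $N$ online pairs $(u,v)$ in time $O(N^{3-\delta})$ with error probability at most $1/3$.

We assume the conjecture in the machine model of the algorithm under consideration. The reductions use only rational numbers of $O(\log n)$ bits.

**Theorem 4 (Lower Bounds).** *Assume the OMv conjecture and fix $\delta>0$. No algorithm with polynomial preprocessing maintains the decoding through $T$ factor changes, which change $m$ entries in all, in total time $O((T+m)n^{1/2-\delta})$. This holds on each of the following classes:*

*(a) three-state Markov chains with positive transition matrices and no evidence;*

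*(b) binary factor trees with factors of arity at most three.*

*Moreover, (c) on binary trees with pairwise factors, no such algorithm maintains a variable of largest $p_v$ in amortized time $O(n^{1/2-\delta})$ per factor change.*

*Proof.* For (a) and (b) we build a model with $n=\Theta(N^2)$ variables, including a *cell* for each entry $H_{ik}$. The model has parameters $u_1,\dots,u_N\in\{0,1\}$ and $j$, each of which can be set by at most two factor changes. The value of $j$ is either a column index or a *rest* value. Cell $(i,k)$ has unique mode 1 if $u_i=H_{ik}=1$ and $j=k$, and unique mode 0 otherwise. All other variables have unique mode 0.

Given $(u,v)$, we set the $u_i$ while $j$ is at rest. We then run $j$ through the columns with $v_j=1$, stop as soon as a cell takes the value 1, and return $j$ to rest. This computes $u^{\top}Hv$ with $O(N)$ factor changes and $O(N)$ changed decisions, provided that the intermediate models cause no additional changes. We check this proviso in each construction. Over $N$ rounds, the supposed algorithm would take time $O(N^{3-2\delta})$, a contradiction.

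*(a)* Let $Q=N^2$. The chain is $x_0,\dots,x_Q$, and $x_e$ is cell $(i,k)$ for $e=(i-1)N+k$. Put $A_0=0$, $B_0=-\frac12$, and for $e\ge1$,

$$A_e=2k,\qquad B_e=H_{ik}+u_i-\tfrac32-k^2 .$$

Let $f_e(j)=-j^2+A_ej+B_e$. Then $f_0<0$, and for $e\ge1$,

$$f_e(j)=H_{ik}+u_i-\tfrac32-(j-k)^2 .$$

Describe a distribution on $\{0,1,2\}$ by $\xi=P(2)-\frac15$ and $\zeta=P(1)-P(0)$. Let $\eta=1/(100Q^2)$, $\Lambda_e=1-e/(2Q)$ and $\lambda_e=\Lambda_e/\Lambda_{e-1}$. The initial distribution is $(\xi,\zeta)=(\eta j,\eta^2f_0(j))$. Transition $e$ is the affine map

$$(\xi,\zeta)\mapsto\big(\lambda_e\xi,\ \ \lambda_e\zeta+\lambda_e\eta(A_e-A_{e-1})\xi+\Lambda_e\eta^2(B_e-B_{e-1})\big).$$

The rows of its matrix are the images of the three point masses. Without the last two terms, the map mixes its input with $(\frac25,\frac25,\frac15)$ at rate $1-\lambda_e\ge1/(2Q)$, so all entries are at least $1/(10Q)$. Both differences are at most $2Q$ in absolute value, so those terms alter an entry by at most $4Q\eta=1/(25Q)$. The matrix is therefore positive and stochastic.

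By induction, $x_e$ has marginal $(\Lambda_e\eta j,\ \Lambda_e\eta^2f_e(j))$. State 2 has probability near $\frac15$ and is never a mode. So the mode is 1 if $f_e(j)>0$ and 0 if $f_e(j)<0$, as required.

The parameter $j$ occurs only in the initial distribution. The bit $u_i$ occurs only in the transitions into and out of row $i$. We take $j=-1$ as the rest value, where $f_e\le-\frac72$ for $e\ge1$. Changing only one of the two transitions shifts these values by at most 1, so it changes no decision.

*(b)* Number the columns $2,\dots,N+1$, and take $j=1$ as the rest value. Build a binary chain in which edge $e$ has matrix $\begin{pmatrix}1&w_e\\0&1\end{pmatrix}$. Its first variable has unary factor $(1,j)$ and its last has $(W+1/j,\,1)$, where $W=2(N+1)^2$.

The all-one configuration has weight $j$, and the all-zero configuration has weight $W+1/j$. The configuration that steps from 0 to 1 at edge $e$ has weight $w_e$. All others have weight zero.

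Row $i$ consists of an edge of weight $u_i$, then $N$ cell edges of weight 1, then an edge of weight $\bar u_i=1-u_i$. Every row has total weight $N+1$. By the choice of $W$, every chain variable has mode 0. The endpoints of cell edge $(i,k)$ take the values $11$, $01$ and $00$ with total weights

$$j-\bar u_i+a,\qquad 1,\qquad 1/j+\bar u_i+b,$$

respectively, where $a$ and $b$ depend only on $(i,k)$. With $\gamma=1/(2(N+1)^2)$, set

$$g(11)=-1/k,\qquad g(00)=-k,\qquad g(01)=2+a/k+kb+\gamma(2H_{ik}-1).$$

Attach the cell variable $z$ by multiplying the edge factor by the conditional probability $P(z=1\mid y,y')=\frac12+g(yy')/(4\max|g|)$. This makes one ternary factor and leaves the law of the chain unchanged. The sign of $P(z=1)-\frac12$ is that of the weighted sum of $g$, which equals

$$\gamma(2H_{ik}-1)-\frac{(j-k)^2}{jk}-\bar u_i\Big(k-\frac1k\Big).$$

This is positive if $H_{ik}=u_i=1$ and $j=k$, and negative otherwise.

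Setting a parameter raises one weight and lowers another, and we do the raising first. Since $g(00)$ and $g(11)$ are negative, each cell's sum in the intermediate model is at most its sum in both the old and the new model. Thus no additional decision changes.

*(c)* Take a root $x$ with $P(x=1)=j/(2N)$, where $1\le j\le N$, and children $y_i=u_ix$. For each entry $H_{ik}=1$, give $y_i$ a child $z_{ik}$ with

$$P(z_{ik}=1\mid y_i)=\tfrac12+\frac{4Nky_i-k^2}{8N^2}.$$

If $u_i=1$, the marginal of $z_{ik}$ is $\frac12+(j^2-(j-k)^2)/(8N^2)$. All other marginals are at most $\frac12$. So whenever some $i$ has $u_i=H_{ij}=1$, every variable of largest marginal is such a $z_{ij}$. We check the returned variable for each $j$ with $v_j=1$. This computes $u^{\top}Hv$ with $O(N)$ factor changes, giving the same contradiction. ∎

Part (c) shows that it matters, in Theorem 2, that the intervals are specified in advance. We finish by showing that the exponent in (b) is correct.

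**Theorem 5 (Bounded Arity).** *For a forest of binary variables with factors of bounded arity, the decoding can be maintained in $O((m+1)\sqrt n\log^2n)$ time per change, insertion or deletion of a factor, where $m$ entries must change.*

*Proof.* Maintain a top tree on the factor graph, with a pendant edge at every vertex. Treat a factor vertex as a variable whose state is the tuple of its arguments, with consistency constraints on its edges. Cluster functions then have constant size. We can obtain the joint marginal of two variables in $O(\log n)$ time by temporarily clamping one and querying the other.

Call a cluster *small* if it has at most $\sqrt n$ edges. Deleting its boundary factor vertices leaves $O(1)$ connected pieces. In each piece, at most two variables have a neighbor outside the piece, because each boundary vertex accounts for at most one.

Every marginal in the piece is therefore a linear function of the joint marginal of these variables. The coefficients depend only on the factors in the piece, and at most four sum-product passes compute them. The joint marginal lies in a three-dimensional simplex, so the current decisions define $O(\sqrt n)$ halfspaces in $\mathbb R^3$.

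Given $b$ halfspaces in $\mathbb R^3$, convex hulls and planar point location give a structure, built in $O(b\log b)$ time, that finds a halfspace violated by a query point, if there is one, in $O(\log b)$ time [9, 13]. We store this structure for each piece of each small cluster.

An update or a flipped decision rebuilds $O(\log n)$ clusters, in total time $O(\sqrt n\log^2n)$. To find a wrong decision, we query the pieces of all maximal small clusters in the $O(1)$ affected trees. At each depth only $O(\sqrt n)$ clusters are not small, so there are $O(\sqrt n\log n)$ such pieces. Each costs $O(\log n)$ time. We repeat until no wrong decision remains. ∎

## 6 Conclusion

On binary forests with pairwise factors, the exact posterior decoding can be maintained in $O(\log^2n)$ time per update and changed decision. Under the OMv conjecture, a third state or a third argument makes the cost polynomial, and for binary factors of bounded arity at least three the exponent is $1/2$.

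Our upper bounds count exact real operations, and we have not analyzed their behavior under rounding. We also leave open whether $O(\log^2 n)$ can be reduced to $O(\log n)$, and what the right exponent is for three or more states.
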